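\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\qe}{q_{EA}}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\X}{\mathcal X}
\newcommand{\MI}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\title{On the Cubic Tail of the Overlap Distribution in the Spin Glass Phase of the Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the cubic large deviation law predicted by the coupled replica method. In the Sherrington--Kirkpatrick model, at any temperature and field where replica symmetry is broken, two replicas of a typical sample have overlap $\qe+\delta$ with probability $\exp(-N[\A\delta^3+O(\delta^4)]+o(N))$ for small fixed $\delta>0$. The amplitude is $\A=2\beta^4(1-m)^2/(3(4-m^2))$, where $1-m$ is the mass of the Parisi measure at $\qe$. This follows from Lopatto's description of that measure and from a theorem for even mixed $p$-spin models whose Parisi measure ends with an interval and an atom, under a nondegeneracy condition. In zero field $\A=1/6+O((T_c-T)^2)$, so the first order correction found in the physics literature is absent. In zero field we also prove that the disorder averaged distribution has a rate of order $\delta^3$. We bound its amplitude on both sides but do not determine it.
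\end{abstract}

\section{Introduction}

Much of Parisi's picture of the Sherrington--Kirkpatrick (SK) model is now proved. The free energy is given by the Parisi formula \cite{Gu,Ta}. In the spin glass phase the Parisi measure is supported on an interval, with an atom at its upper end $\qe$ \cite{Lo1,Lo2}, and it describes the limiting law of the overlap \cite{AL}. The decay of the overlap distribution just beyond $\qe$ has remained a prediction of the replica method.

Franz, Parisi and Virasoro \cite{FPV} studied two replicas with a constrained overlap $q$. Close to $T_c$ they found that
\[
\frac1N\log P_N(q)\simeq-\A\,(q-\qe)^3,\qquad q>\qe .
\]
This law underlies the predicted $N^{-1/3}$ scaling of the overlap peak \cite{PRS}. Billoire, Franz and Marinari \cite{BFM} argued that it holds generically when replica symmetry breaking is continuous. From a truncated free energy they obtained $\A=\frac16+\frac12(T_c-T)+\cdots$ for the SK model, and at lower temperatures they fitted $\A$ to simulations. They also pointed out that the replica computation concerns a typical sample, whereas $P_N$ is a disorder average and could be dominated by rare samples.

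On the rigorous side, the two-dimensional Guerra--Talagrand bound \cite{Ta,Ch} gives exponential upper bounds on overlap probabilities. Panchenko's formula for vector spins \cite{PaV} expresses the rate function of a typical sample through a variational problem over matrix-valued paths. Ben Arous and Jagannath \cite{BJ} used it to find free energy barriers when a replicon eigenvalue is positive, whereas here that eigenvalue vanishes. Sellke \cite{Se} used two-replica bounds to study marginal stability in spherical models. At $T=T_c$, Du and Huang \cite{DH} found the law of the overlap on the scale $N^{-1/3}$. Pei \cite{Pe} obtained the sharp law for upper deviations of the free energy, which is governed by the lower end of the support. We know of no earlier proof of the cubic order in the spin glass phase of an Ising model.

In this article we prove the cubic law for a typical sample, with its exact amplitude, for even mixed models that satisfy conditions (C1) and (C2) below (Theorem \ref{T1}). By Lopatto's results \cite{Lo1,Lo2}, these conditions hold in the whole spin glass phase of the SK model, with or without a field. There we find
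\begin{equation}\label{ASK}
\A=\frac{2\beta^4(1-m)^2}{3(4-m^2)},
\end{equation}
where $1-m$ is the weight of the atom at $\qe$ (Corollary \ref{SK}). In zero field this expression has no term linear in $T_c-T$. We then show, in zero field, that rare samples do not change the exponent: the rate function of $P_N$ lies between $\frac{1-m}{3-m}\A(q-\qe)^3$ and $\A(q-\qe)^3$, up to terms of fourth order (Theorem \ref{T2}).

The proof has three parts. A time change of the Parisi martingale solves, to cubic order, a variational problem for a non-monotone order parameter. Gaussian domination \cite{FSS} shows that this scalar problem, which is the ansatz with equal overlap matrices of \cite{FPV,BFM}, gives the true rate. Finally, the Pr\'ekopa--Leindler inequality bounds the disorder average by the mutual information of two constrained replicas in a typical sample.

\section{Large Deviations in a Typical Sample for $q>\qe$}

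Let $\xi(t)=\sum_{p\ge2\text{ even}}\beta_p^2t^p$ be a nonzero polynomial, and write $R(\sigma,\tau)=\sigma\cdot\tau/N$. Let $H$ be the centered Gaussian field on $\{-1,1\}^N$ with covariance $N\xi(R(\sigma,\tau))$. It is a linear function of a standard Gaussian vector $J$. For $h\ge0$ put
\[
G(\sigma)=\frac1Z\,e^{H(\sigma)+h\sum_i\sigma_i},\qquad
P_{N,J}(q)=G^{\otimes2}(R=q),\qquad P_N(q)=\E P_{N,J}(q).
\]
The SK model is $\xi(t)=\beta^2t^2/2$, with $T=1/\beta$ and $T_c=1$. The symbol $q_N$ always denotes a possible value of $R$. Constants $c,C>0$ depend on $\xi$ and $h$. We set
\[
\vartheta(t)=t\xi'(t)-\xi(t),\qquad D(q,r)=\xi(q)-\xi(r)-(q-r)\xi'(r)\ge0 .
\]
All log-partition functions below are $C\sqrt N$-Lipschitz in $J$, so they satisfy Gaussian concentration.

We need the Parisi functional for any $x:[0,1]\to[0,3]$ of bounded variation. Define
\[
\partial_t\Phi_x=-\frac{\xi''}2\big(\partial_z^2\Phi_x+x\,(\partial_z\Phi_x)^2\big),\quad
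\Phi_x(1,z)=\log2\cosh z,\quad
\PP(x)=\Phi_x(0,h)-\frac12\int_0^1x\,d\vartheta .
\]
One has $|\partial_z\Phi_x|\le1$. Each $\partial_z^j\Phi_x$, $j\ge1$, is uniformly bounded and uniformly Lipschitz in $t$ and in $x\in L^1$. These standard estimates \cite{AC1,JT1} use the boundedness of $x$ and not its monotonicity; see also \cite[Lemma 3.1]{Lo2}, and \cite{EMS} for another use of non-monotone order parameters. Let
\begin{gather*}
dX_t=\xi''x\,\partial_z\Phi_x(t,X_t)\,dt+\sqrt{\xi''}\,dW_t,\qquad X_0=h,\\
M_t=\partial_z\Phi_x(t,X_t),\qquad \chi_t=\partial_z^2\Phi_x(t,X_t),\qquad \gamma_x(t)=\E M_t^2-t .
\end{gather*}
By It\^o's formula, $dM=\sqrt{\xi''}\chi\,dW$ and $\chi$ has drift $-\xi''x\chi^2$. In particular $\E\chi_t\ge\E\chi_1\ge c$. Moreover
\begin{equation}\label{ito}
\gamma_x'=\xi''\,\E\chi^2-1,\qquad \gamma_x''=a_x-b_x\,x,\qquad
\frac{d}{ds}\PP\big(x+s(\tilde x-x)\big)\Big|_{s=0}=\frac12\int_0^1\xi''\gamma_x\,(\tilde x-x),
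\end{equation}
where $a_x=\xi'''\E\chi^2+(\xi'')^2\E(\partial_z^3\Phi_x(t,X_t))^2$ and $b_x=2(\xi'')^2\E\chi^3$. By It\^o's formula and Gronwall's lemma, $\gamma_x,\gamma_x',a_x,b_x$ are Lipschitz in $(t,x)\in[0,1]\times L^1$.

The Parisi formula states that $N^{-1}\E\log Z\to\PP(x_0)$, where $x_0(t)=\mu([0,t])$ is the unique minimizer of $\PP$ among distribution functions on $[0,1]$ \cite{Ta,AC2}. Write $\gamma_0=\gamma_{x_0}$. Every point of the support of the Parisi measure $\mu$ minimizes $s\mapsto\int_s^1\xi''\gamma_0$ on $[0,1]$ \cite{Ch,JT2}. Since $\gamma_0(1)<0$, the largest point $\qe$ of the support is less than $1$. Fubini's theorem then gives
\begin{equation}\label{opt}
\int_0^{\qe}\xi''\gamma_0\,(x-x_0)\ge0\quad\text{for every bounded nondecreasing }x\ge0\text{ on }[0,\qe).
\end{equation}
Put $m=\mu([0,\qe))$. Our assumptions are the following.
\begin{itemize}
\item[(C1)] The support of $\mu$ contains a nondegenerate interval ending at $\qe$, and $m<1$.
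\item[(C2)] $\int_{\qe}^t\xi''\gamma_0<0$ for every $t\in(\qe,1]$.
\end{itemize}
The first says that replica symmetry breaking is continuous just below the last atom. The second is a nondegeneracy condition, since the weak inequality always holds. With $M$ the martingale associated with $x_0$, define
\begin{equation}\label{Ak}
w=\xi''(\qe)^3\,\E\big(1-M_{\qe}^2\big)^3,\qquad
\A_k=\frac{k(k-1)(1-m)^2}{6(k-m)}\,w,\qquad \A=\A_2=\frac{(1-m)^2}{3(2-m)}\,w .
\end{equation}

\begin{theorem}\label{T1}
Assume {\rm(C1)} and {\rm(C2)}. There are $\delta_1>0$ and a strictly convex function $I$ such that, for $\qe<q<\qe+\delta_1$ and $q_N\to q$,
\[
\lim_{N\to\infty}\frac1N\log P_{N,J}(q_N)=\lim_{N\to\infty}\frac1N\log G^{\otimes2}(R\ge q)=-I(q)
\]
almost surely and in mean. As $\delta\downarrow0$,
\[
I(\qe+\delta)=\A\,\delta^3+O(\delta^4).
\]
\end{theorem}

We first study the variational problem that defines $I$, then relate it to the spin system, and finally specialize to the SK model.

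\paragraph{The variational problem.}
Let $b=b_{x_0}(\qe)$. Since $\Phi_{x_0}(\qe,z)$ is $\log\cosh z$ plus a constant, $\xi''(\qe)b=2w$. By (C1), $\gamma_0$ vanishes on an interval ending at $\qe$. Hence
\begin{equation}\label{marg}
\gamma_0(\qe)=\gamma_0'(\qe)=0,\qquad a_{x_0}(\qe)=mb,
\end{equation}
and for $t\ge\qe$
\begin{equation}\label{g0}
\gamma_0'(t)=-b(1-m)(t-\qe)+O\big((t-\qe)^2\big).
\end{equation}
The first lemma describes a local change of the order parameter that preserves its integral.

\begin{lemma}\label{pert}
Let $x,\tilde x$ have the same integral and agree outside $[t_0,t_0+\ell]\subset[\qe/2,1]$. Put $\kappa=\|\tilde x-x\|_{L^1}$ and $y(t)=\int_t^1(\tilde x-x)$. Then $\gamma_{\tilde x}(0)-\gamma_x(0)=O(\kappa\ell)$, and
\begin{gather}
\big|\gamma_{\tilde x}'-\gamma_x'-b_x(t_0)\,y\big|\le C\kappa\ell\,\xi''\quad\text{on }[0,t_0+\ell],\label{p1}\\
\PP(\tilde x)-\PP(x)=\frac12\int\xi''\gamma_x\,(\tilde x-x)+\frac14\,\xi''(t_0)b_x(t_0)\int y^2+O(\kappa^2\ell^2).\label{p2}
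\end{gather}
\end{lemma}

\begin{proof}
The difference $\Psi=\Phi_{\tilde x}-\Phi_x$ vanishes for $t\ge t_0+\ell$ and satisfies
\[
-\partial_t\Psi=\frac{\xi''}2\Big[\partial_z^2\Psi+\tilde x\,(\partial_z\Phi_{\tilde x}+\partial_z\Phi_x)\,\partial_z\Psi+(\tilde x-x)(\partial_z\Phi_x)^2\Big].
\]
Integrate over $[t_0,t_0+\ell]$. The first two terms are $O(\kappa)$, so they contribute $O(\kappa\ell)$. So does the third, because $\tilde x-x$ has integral zero and $\xi''(\partial_z\Phi_x)^2$ is Lipschitz in $t$. The same holds after differentiation in $z$. Thus $\Psi(t_0,\cdot)=O(\kappa\ell)$ in every $C^j$ norm.

For $t<t_0$ the equation is linear and homogeneous, and its coefficients have bounded $z$-derivatives. The bound therefore persists on $[0,t_0]$. By Gronwall's lemma the two diffusions, driven by the same $W$, differ there by $O(\kappa\ell)$. This gives the estimate at $0$, and \eqref{p1} on $[0,t_0]$, where $y=0$. On $[t_0,t_0+\ell]$ we have $\gamma_{\tilde x}''-\gamma_x''=-b_x(\tilde x-x)+O(\kappa)$, and integration completes the proof of \eqref{p1}.

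Let $\gamma^s$ correspond to $x+s(\tilde x-x)$. By \eqref{ito}, the left side of \eqref{p2} minus the first term on the right equals
\[
\frac12\int_0^1ds\int\xi''\,(\gamma^s-\gamma_x)(\tilde x-x).
\]
Here $\gamma^s-\gamma_x=O(\kappa\ell)$, so we may replace $\xi''$ by $\xi''(t_0)$. Integration by parts turns $\int(\gamma^s-\gamma_x)(\tilde x-x)$ into $\int(\gamma^s-\gamma_x)'y=s\,b_x(t_0)\int y^2+O(\kappa^2\ell^2)$.
\end{proof}

For $k\in\{2,3\}$ and $r\in[0,1]$, let $\X_k(r)$ be the set of functions of the form
\[
x(t)=k\,\zeta([0,t])\ \text{ for }t<r,\qquad x(t)=1\ \text{ for }t\ge r,
\]
where $\zeta$ is a probability measure on $[0,r]$. For $r=\qe+\delta$ with $\delta\ge0$ small, put $u=\frac{k-1}{k-m}\delta$ and define $\hat x\in\X_k(r)$ by
\[
\hat x=x_0\ \text{ on }[0,\qe),\qquad \hat x=m\ \text{ on }[\qe,\qe+u),\qquad \hat x=k\ \text{ on }[\qe+u,r).
\]

\begin{lemma}\label{cubic}
We have $k\PP(x_0)-k\PP(\hat x)=\A_k\delta^3+O(\delta^4)$. For $k=2$, every $x\in\X_2(r)$ satisfies $\PP(x)\ge\PP(\hat x)-C\delta^4$.
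\end{lemma}

\begin{proof}
The choice of $u$ makes $\int\hat x=\int x_0$. We apply Lemma \ref{pert} with $\kappa,\ell=O(\delta)$. The graph of $y$ is a triangle with base $[\qe,r]$ and apex of height $(1-m)u$ above $\qe+u$. By \eqref{p2}, an integration by parts and \eqref{g0}, we have, up to $O(\delta^4)$,
\[
\PP(\hat x)-\PP(x_0)=-w(1-m)\int(t-\qe)\,y+\frac w2\int y^2
=\frac{w(1-m)^2}{6}\big[-u\delta(u+\delta)+u^2\delta\big].
\]
This is the first assertion.

For the second we use the control representation of Auffinger and Chen \cite{AC2}, in the martingale form that also underlies \cite{Mo}. Let $L$ be a continuous martingale with values in $[-1,1]$, in a filtration for which $W$ is a Brownian motion. Put $Y_t=h+\int_0^t\xi''xL\,ds+\int_0^t\sqrt{\xi''}\,dW$. Since $x\ge0$, the drift of $\Phi_x(t,Y_t)$ is at most $\frac12\xi''xL^2$. Also $\log2\cosh Y_1\ge L_1Y_1+\mathsf s(L_1)$, where $\mathsf s(l)$ is the entropy of a spin of mean $l$. Therefore
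\begin{equation}\label{mart}
\PP(x)\ge\mathcal E(L)+\frac12\int_0^1\xi''x\,(\E L_t^2-t)\,dt,\qquad
\mathcal E(L)=\E\Big[L_1\Big(h+\int_0^1\sqrt{\xi''}\,dW\Big)+\mathsf s(L_1)\Big].
\end{equation}
Equality holds for the martingale $M$ associated with $x$, and equality always forces $L_1=\tanh Y_1$.

We construct $L$ from $\hat x$. Choose $\hat h$ with $\partial_z\Phi_{\hat x}(0,\hat h)=\partial_z\Phi_{x_0}(0,h)$. By the proof of Lemma \ref{pert} and the bound $\chi_0\ge c$, we have $\hat h=h+O(\delta^2)$. Let $\hat M,\hat\chi,\hat\gamma$ belong to the diffusion for $\hat x$ started at $\hat h$. The equality case of \eqref{mart} at the field $\hat h$ and Taylor's formula in the field give
\begin{equation}\label{eqhat}
\mathcal E(\hat M)+\frac12\int_0^1\xi''\hat x\,\hat\gamma=\PP(\hat x)+O(\delta^4).
\end{equation}
Define
\[
g=\gamma_0\ \text{ on }[0,\qe],\qquad g(t)=-\tfrac12\,b\,(2-m)(t-\qe-u)_+^2\ \text{ on }[\qe,r],
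\]
and let $e=\hat\gamma-g$ on $[0,r]$. Then $e(0)=0$. By \eqref{p1} and \eqref{g0}, $|e'|\le C\delta^2\xi''$; the change of starting point contributes an error of the same size. Extend $e$ affinely to $[r,1]$ with $e(1)=0$, and extend $g$ as $\hat\gamma-e$.

In this paragraph only, use $s=\xi'(t)$ as the time variable, so that $B=\int\sqrt{\xi''}\,dW$ is a standard Brownian motion. Let $\Gamma=\E\hat M^2$ and $\psi=\E\hat\chi$. The derivative $\Gamma'=\E\hat\chi^2$ is Lipschitz and bounded below, and $\psi'=-\hat x\,\Gamma'$. Hence $\theta=\Gamma^{-1}\circ(\Gamma-e)$ is an increasing bijection of the time interval, with $\theta'=1+O(\delta^2)$. Take $L_s=\hat M_{\theta(s)}$, together with the Brownian motion $\int_0^s(\theta')^{-1/2}\,d(B\circ\theta)$. The terminal value of the martingale is unchanged, so
\begin{align*}
\mathcal E(L)-\mathcal E(\hat M)&=\int\big(\sqrt{\theta'}-\theta'\big)\,\psi\circ\theta\,ds
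=\frac12\int(\psi\circ\theta-\psi)\,ds+O(\delta^4)\\
&=\frac12\int\hat x\,e\,ds+O(\delta^4).
\end{align*}
For the last step, write $\psi(\theta(s))-\psi(s)=-\int_s^{\theta(s)}\hat x\,d\Gamma$ and replace $\hat x$ by $\hat x(s)$. The integrated error is at most $C\sup|\theta(s)-s|^2$ times the total variation of $\hat x$.

In the original time variable, $\E L_t^2-t=g(t)$. So \eqref{mart} and \eqref{eqhat} give, for $x\in\X_2(r)$,
\[
\PP(x)\ge\PP(\hat x)+\frac12\int_0^r\xi''g\,(x-\hat x)-C\delta^4 .
\]
The integral over $[0,\qe]$ is nonnegative by \eqref{opt}. On $[\qe,\qe+u]$ we have $g=0$. On $[\qe+u,r)$ we have $g\le0$ and $x\le2=\hat x$.
\end{proof}

For a small fixed $\eta>0$ we now define
\begin{equation}\label{defI}
K(r)=2\PP(x_0)-2\min_{x\in\X_2(r)}\PP(x),\qquad
I(q)=\max_{\qe\le r\le\qe+\eta}\big[K(r)-D(q,r)\big].
\end{equation}
The extrema are attained by Helly's theorem, and $I$ is continuous.

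\begin{lemma}\label{convex}
$I(\qe+\delta)=\A\delta^3+O(\delta^4)$, and $I$ is strictly convex on some interval $[\qe,\qe+\delta_0]$.
\end{lemma}

\begin{proof}
By Lemma \ref{cubic}, $K(\qe+t)=\A t^3+O(t^4)$. Let $(r,x)$ be optimal for $q=\qe+\delta$, and put $d=\max(r-\qe,\delta)$. Then
\[
c\,(r-q)^2\le D(q,r)\le K(r)-K(q)\le Cd^2|r-q|+Cd^4 ,
\]
so $|r-q|\le Cd^2$. If $\eta$ is small this forces $d\le2\delta$. Thus $r=q+O(\delta^2)$, and the expansion follows from $K(q)\le I(q)\le K(r)$.

From now on $\delta>0$, and $o(1)$ refers to $\delta\to0$. We claim that $x\to x_0$ in $L^1$. Any limit point $\bar x$ lies in $\X_2(\qe)$ and has $\PP(\bar x)\le\PP(x_0)$. Apply \eqref{mart} to $\bar x$ with the martingale $M$ of $x_0$. By \eqref{opt} there must be equality, so $\int\xi''(\bar x-x_0)M_t\,dt=0$ almost surely. With $v(t)=\int_t^1\xi''(\bar x-x_0)$, this integral equals $v(0)M_0+\int v\,dM$. Its variance is $\int v^2\xi''\E\chi^2$, so $v=0$ and the claim follows.

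Next we find the shape of $x$ near $r$. Let $\zeta$ be the measure that defines $x$, and let $f=\xi''\gamma_x$. By \eqref{ito}, every point of the support of $\zeta$ minimizes $s\mapsto\int_s^rf$ on $[0,r]$. One such point is $p=\inf\{t:\zeta([0,t])>1/2\}$. If $p=r$, then $x$ is a distribution function and $I(q)\le0$, which is false for small $\delta$. So $p<r$, and $p\to\qe$ because $x\to x_0$. Since $p$ is an interior minimum, $\gamma_x(p)=0$ and $\gamma_x'(p)\le0$. On $[p,r]$ we have $x\ge1>m$, and \eqref{marg} gives
\[
\gamma_x''=b\,(m-x)+o(1)<0 .
\]
Thus $f<0$ on $(p,r]$, and $\zeta$ has no support beyond $p$. We conclude that $x=2$ on $[p,r)$ and that $x_-:=x(p-)\le1$. Put $\Delta=r-p$. As $\gamma_x$ and $\gamma_x'$ are $o(1)$ on $[p,r]$,
\begin{equation}\label{fr}
f(p)=0,\qquad f'(p)\le0,\qquad f'(r)=f'(p)-\big(2w(2-m)+o(1)\big)\Delta .
\end{equation}
Moving only the jump of $x$ at $r$, optimality gives $f(r)+\xi''(r)(r-q)=0$. Hence $|r-q|\le C\Delta$.

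Finally we move both jumps. For small $\eps$ of either sign, let $x^\eps\in\X_2(r+\eps)$ be equal to $2$ on $[p+\eps',r+\eps)$ and to $\min(x,x_-)$ on $[0,p+\eps')$. Choose $\eps'$ so that $\int x^\eps=\int x$; then $\eps'=\eps/(2-x_-)+o(\eps)$. In Lemma \ref{pert} we have $\kappa=2|\eps|$, and $y=\eps\mathbf 1_{[p,r]}$ outside a set of measure $O(|\eps|)$. So, as $\eps\to0$ at fixed $\delta$,
\[
2\PP(x^\eps)-2\PP(x)=\eps f(r)+\frac{\eps^2}2\Big[f'(r)-\frac{f'(p)}{2-x_-}+\xi''(p)b_x(p)\Delta+O(\Delta^2)\Big]+o(\eps^2).
\]
By \eqref{fr} and $x_-\le1$, the bracket is at most $-(2w(1-m)+o(1))\Delta$. The second derivative of $\eps\mapsto D(q+\eps,r+\eps)$ is $O((r-q)^2)=O(\Delta^2)$. Using $(r\pm\eps,x^{\pm\eps})$ as trial points for $I(q\pm\eps)$, we obtain
\[
I(q+\eps)+I(q-\eps)>2I(q)
\]
for each small $\delta>0$ and all sufficiently small $\eps>0$. So $I$ minus an affine function has no interior local maximum near $\qe$. This proves strict convexity.
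\end{proof}

\paragraph{The coupled system.}
Let $x\in\X_k(r)$ be defined by a finitely supported $\zeta$ whose largest atom is $p$. Let $(v_\alpha)$ be the weights of a Ruelle probability cascade whose overlaps $q_{\alpha\alpha'}$ have law $\zeta$, with $q_{\alpha\alpha}=p$. Let $z_\alpha$ and $Y_\alpha$ be Gaussian fields with covariances $\xi'(q_{\alpha\alpha'})$ and $\vartheta(q_{\alpha\alpha'})$. Put $\nu=\xi'(r)-\xi'(p)\ge0$. For a standard Gaussian variable $g$,
\[
\sum_{s\in\{\pm1\}^k}e^{z\sum_as_a+\nu\sum_{a<a'}s_as_{a'}+\frac k2(\xi'(1)-\xi'(p))}
=\E\,e^{k\Phi_x(r,z+\sqrt\nu g)}=e^{k\Phi_x(p,z)} .
\]
The recursive formula for cascade averages \cite[Chapter 2]{PaB} then gives
\begin{align}
\E\log\sum_\alpha v_\alpha\sum_{s}e^{(h+z_\alpha)\sum_as_a+\nu\sum_{a<a'}s_as_{a'}}&=k\Phi_x(0,h)-\frac k2\big(\xi'(1)-\xi'(p)\big),\label{r1}\\
\frac1N\E\log\sum_\alpha v_\alpha e^{k\sqrt NY_\alpha}&=\frac k2\int_0^px\,d\vartheta .\label{r2}
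\end{align}
The next lemma is a case of the Guerra--Talagrand bound. Let $Z_k(q,\eps)$ be the partition function of $k$ replicas whose mutual overlaps $R_{aa'}$, $a\ne a'$, all lie in $[q-\eps,q+\eps]$.

\begin{lemma}\label{guerra}
For $x\in\X_k(r)$ and $\eps\ge0$,
\[
\frac1N\E\log Z_k(q,\eps)\le k\PP(x)+\binom k2D(q,r)+C\eps .
\]
\end{lemma}

\begin{proof}
By continuity we may take $\zeta$ finitely supported. Let $\mathbf z_\alpha$ consist of $N$ independent copies of $z_\alpha$. Keeping the constraint, the field $h$ and the weights $v_\alpha$, interpolate with the energy
\[
\sqrt t\,\Big(\sum_aH(\sigma^a)+k\sqrt NY_\alpha\Big)+\sqrt{1-t}\,\sum_a\mathbf z_\alpha\cdot\sigma^a .
\]
By Gaussian integration by parts, the derivative of the free energy per site is
\[
\frac12\sum_{a,a'}\E\big\langle D(R_{aa'},p)-D\big(R(\sigma^a,\tilde\sigma^{a'}),q_{\alpha\tilde\alpha}\big)\big\rangle
\le\frac k2D(1,p)+\binom k2D(q,p)+C\eps,
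\]
where the tilde marks an independent sample. At $t=0$, insert $\exp(N\nu\sum_{a<a'}(R_{aa'}-q))$ at a cost $C\eps$ and drop the constraint. Now apply \eqref{r1}, \eqref{r2} and the identities
\[
D(1,p)-\xi'(1)+\xi'(p)=\vartheta(p)-\vartheta(1),\qquad
D(q,p)-\nu q=D(q,r)-\vartheta(r)+\vartheta(p).\qedhere
\]
\end{proof}

For $q>\qe$ take $r=q$ and $x=x_0+s\mathbf 1_{[\qe,q)}$ with $s$ small. Then $2\PP(x)-2\PP(x_0)\le s\int_{\qe}^q\xi''\gamma_0+Cs^2$. So (C2), Lemma \ref{guerra} and concentration show that for every $\eps>0$ there is $c_\eps>0$ with
\begin{equation}\label{far}
\E\,G^{\otimes2}(R\ge\qe+\eps)\le e^{-c_\eps N}\quad\text{for large }N.
\end{equation}

The matching lower bound rests on the Gaussian domination argument of Fr\"ohlich, Simon and Spencer \cite{FSS}. It shows that two attractively coupled replicas have nearly the same overlap with any given vector.

\begin{lemma}\label{dom}
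Let $\lambda>0$, and let $(\sigma,\tau)$ have a law proportional to $\omega(\sigma)\omega(\tau)e^{\lambda\sigma\cdot\tau}$, where $\omega>0$ is arbitrary. For every $v\in[-1,1]^N$, the probability that $|v\cdot(\sigma-\tau)|\ge\eps N$ is at most $2e^{-\lambda\eps^2N/2}$.
\end{lemma}

\begin{proof}
For $a\in\mathbb R^N$ and a standard Gaussian vector $g$,
\[
\sum_{\sigma,\tau}\omega(\sigma)\omega(\tau)e^{-\frac\lambda2|\sigma-\tau-a|^2}
=\E\Big[\Big|\sum_\sigma\omega(\sigma)e^{i\sqrt\lambda g\cdot\sigma}\Big|^2e^{-i\sqrt\lambda g\cdot a}\Big].
\]
This is largest at $a=0$. Hence $e^{\lambda a\cdot(\sigma-\tau)}$ has mean at most $e^{\lambda|a|^2/2}$. Take $a=\pm\eps v$ and apply Markov's inequality.
\end{proof}

By \cite{PaV}, the following limit exists:
\[
\Lambda(\lambda)=\lim_{N\to\infty}\frac1N\E\log\sum_{\sigma,\tau}G(\sigma)G(\tau)e^{\lambda\sigma\cdot\tau}.
\]
It is convex in $\lambda$. The averaged law of $R$, or of $|R|$ when $h=0$, converges to $\mu$ \cite{AL}. With concentration, this gives $\Lambda(\lambda)\ge\lambda\qe$ for $\lambda\ge0$. Together with \eqref{far} we obtain $\Lambda'(0+)=\qe$.

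\begin{lemma}\label{cavity}
Let $\Lambda$ be differentiable at $\lambda>0$, and put $q=\Lambda'(\lambda)$. Suppose that $r\in[0,1]$ solves $\xi'(r)=\xi'(q)+\lambda$. Then $\Lambda(\lambda)\ge\lambda q-K(r)+D(q,r)$.
\end{lemma}

\begin{proof}
Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be independent samples from the measure proportional to $G(\sigma)G(\tau)e^{\lambda\sigma\cdot\tau}$. For every $\eps>0$, each of the following fails with exponentially small disorder averaged probability:
\begin{itemize}
\item[(i)] $|R(\sigma,\tau)-q|\le\eps$;
\item[(ii)] the four overlaps between $\{\sigma,\tau\}$ and $\{\sigma',\tau'\}$ differ by at most $\eps$;
\item[(iii)] $R(\sigma,\sigma')\le q+\eps$.
\end{itemize}
Statement (i) follows from differentiability, the exponential Markov inequality and concentration. Statement (ii) follows from Lemma \ref{dom}. For (iii), note that $e^{\lambda\sigma\cdot\tau}$ is proportional to $\E_ge^{\sqrt\lambda g\cdot(\sigma+\tau)}$. So $\sigma,\tau$ are the first two terms of a conditionally i.i.d.\ sequence, and likewise $\sigma',\tau'$. Let $\bar\sigma,\bar\sigma'$ be the averages of the first $n$ terms of the two sequences. By (i), $R(\bar\sigma,\bar\sigma)$ and $R(\bar\sigma',\bar\sigma')$ are at most $q+\eps+1/n$. By (ii), $|R(\bar\sigma,\bar\sigma')-R(\sigma,\sigma')|\le\eps$. Since $n$ and $\eps$ are arbitrary, the Cauchy--Schwarz inequality gives (iii).

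We now use the Aizenman--Sims--Starr scheme \cite{ASS}, as presented in \cite[Sections 3.2, 3.5, 3.6]{PaB}. Add to the energy of $\sigma$ alone the usual Ghirlanda--Guerra perturbation, with variance $O(N^{3/4})$. This perturbation enforces the identities for any Hamiltonian whose log-partition function has fluctuations $O(\sqrt N)$, so it applies to the marginal law of $\sigma$. Adding one site to both replicas gives a subsequence, and a choice of the perturbation parameters, with two properties. First, the array $R(\sigma^l,\sigma^{l'})$ of independent samples converges in law to an array that satisfies the Ghirlanda--Guerra identities. Second, $2\PP(x_0)+\Lambda(\lambda)$ is at least the limit of
\begin{equation}\label{ass}
\E\log\Big\langle\sum_{s_1,s_2=\pm1}e^{s_1(h+z(\sigma))+s_2(h+z(\tau))+\lambda s_1s_2}\Big\rangle'
-\E\log\big\langle e^{Y(\sigma)+Y(\tau)}\big\rangle' .
\end{equation}
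Here $z$ and $Y$ are independent Gaussian fields with covariances $\xi'(R)$ and $\vartheta(R)$. The bracket is the perturbed pair measure, with $H$ modified by a Gaussian field of variance $O(1)$.

The two modifications change all energies by $o(N)$ outside an event of superexponentially small probability. So (i)--(iii) hold under $\E\langle\cdot\rangle'$ with probability tending to one. In the limit, the overlap within each pair is $q$, and the four overlaps between pairs $l\ne l'$ all equal $R(\sigma^l,\sigma^{l'})\le q$.

An overlap array that satisfies the Ghirlanda--Guerra identities is nonnegative, and it is the limit in law of the cascade arrays obtained by discretizing the law of one overlap \cite[Chapter 2]{PaB}. Expression \eqref{ass} is continuous in the law of the overlap array, by truncation and polynomial approximation of the logarithm. It therefore suffices to bound \eqref{ass} from below on a cascade with $p\le q$.

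On such a cascade $(z(\sigma),z(\tau))$ is $(z_\alpha,z_\alpha)$ plus a Gaussian vector that is averaged inside the bracket. This vector has variances $\xi'(1)-\xi'(p)$ and covariance $\xi'(q)-\xi'(p)$. The same holds for $Y$, with $\vartheta$ in place of $\xi'$. The total coupling of $s_1$ and $s_2$ is thus $\lambda+\xi'(q)-\xi'(p)=\nu$. By \eqref{r1} and \eqref{r2}, for the corresponding $x\in\X_2(r)$, expression \eqref{ass} equals
\[
2\Phi_x(0,h)-\int_0^px\,d\vartheta-\big(\vartheta(1)+\vartheta(q)-2\vartheta(p)\big)
=2\PP(x)+\vartheta(r)-\vartheta(q).
\]
Finally, $\vartheta(r)-\vartheta(q)=D(q,r)+\lambda q$ and $2\PP(x)\ge2\PP(x_0)-K(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\lambda>0$ be a small point of differentiability of $\Lambda$, with $q$ and $r$ as in Lemma \ref{cavity}. Since $\Lambda'(0+)=\qe$, we have $q\in[\qe,\qe+\delta_0)$ and $r\in[\qe,\qe+\eta]$. Statement (i) above and Lemma \ref{guerra} give $\Lambda(\lambda)\le\lambda q-I(q)$. By Lemma \ref{cavity} and \eqref{defI} there is equality, and $r$ attains the maximum in \eqref{defI}. Hence for all $q'$
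\[
I(q')\ge K(r)-D(q',r)=I(q)+\lambda(q'-q)-D(q',q).
\]
The last term is $O((q'-q)^2)$ and $I$ is convex, so $\lambda$ is a subgradient of $I$ at $q$. Thus
\[
\Lambda(\lambda)=\max_{\qe\le q'\le\qe+\delta_0}\big[\lambda q'-I(q')\big]
\]
for almost all small $\lambda>0$, and by continuity for all of them.

By strict convexity the maximizer is unique, so $\Lambda$ is differentiable at every small $\lambda>0$. By Lemma \ref{convex}, every $q$ in some interval $(\qe,\qe+\delta_1)$ has a small positive subgradient $\lambda$, and then $q=\Lambda'(\lambda)$. Statement (i) gives
\[
\frac1N\E\log G^{\otimes2}(|R-q|\le\eps)=-I(q)+O(\eps)+o(1)\quad\text{as }N\to\infty .
\]
To pass to a single value $q_N$, flip $O(\eps N)$ spins of $\tau$. This map has at most $e^{CN\eps\log(1/\eps)}$ preimages per point. The largest change of energy has mean at most $CN\sqrt\eps$, since it involves at most $4^N$ Gaussian variables of variance $O(\eps N)$. So $N^{-1}\E\log P_{N,J}(q_N)\to-I(q)$.

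For $G^{\otimes2}(R\ge q)$ this gives the lower bound, and the exponential Markov inequality gives the upper bound. Concentration gives convergence almost surely and in mean. The expansion of $I$ is Lemma \ref{convex}.
\end{proof}

\paragraph{The SK model.}
We use the following results of Lopatto for $\xi(t)=\beta^2t^2/2$, when $\mu$ is not a point mass. In zero field this means $\beta>1$.
\begin{itemize}
\item[(L1)] The support of $\mu$ is a nondegenerate interval, and $m<5/8$ \cite[Theorems 1.1, 1.2]{Lo1}, \cite[Theorem 1.1]{Lo2}.
\item[(L2)] On an open interval where $x_0$ is constant and positive, the conditions $\gamma_0(t)\le t\gamma_0'(t)$ and $\gamma_0''(t)=0$ imply $\gamma_0'''(t)>0$ \cite[Proposition 5.1]{Lo1}, \cite[Theorem 2.3]{Lo2}.
\end{itemize}

\begin{corollary}\label{SK}
In the SK model, whenever $\mu$ is not a point mass, {\rm(C1)} and {\rm(C2)} hold and $\A$ is given by \eqref{ASK}. For $h=0$, $\A=\frac16+O((1-T)^2)$ as $T\uparrow1$.
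\end{corollary}

\begin{proof}
(C1) follows from (L1). For (C2) we repeat the argument by which gaps are excluded in \cite{Lo2}. If (C2) fails at $t_1$, then $t_1$ also minimizes $s\mapsto\int_s^1\gamma_0$. So $t_1<1$, $\gamma_0(t_1)=0$ and $\gamma_0'(t_1)\le0$. The function $n=\gamma_0-t\gamma_0'$ satisfies
\[
n(\qe)=0,\qquad n(t_1)\ge0,\qquad \int_{\qe}^{t_1}\frac{n(t)}{t^2}\,dt=0,
\]
and $n'=-t\gamma_0''$ is positive just above $\qe$. Hence $n$ has a negative interior minimum. At that point $\gamma_0''=0$ and $\gamma_0'''\le0$, contrary to (L2).

Put $S_j=\E(1-M_{\qe}^2)^j$. Equations \eqref{marg} read
\[
\E M_{\qe}^2=\qe,\qquad \beta^2S_2=1,\qquad 2(S_2-S_3)=mS_3 .
\]
So $w=\beta^6S_3=2\beta^4/(2+m)$, which gives \eqref{ASK}.

For $h=0$ the support is $[0,\qe]$ \cite{Lo1}, so $\beta^2\E\chi_t^2=1$ on that interval. Therefore
\[
T=\chi_0=1-\qe+\int_0^{\qe}x_0\le1-(1-m)\qe ,
\]
and $\qe=O(1-T)$. Since $|M_{\qe}|\le|X_{\qe}|$, we have $\E M_{\qe}^4=O(\qe^2)$ and $S_j=1-j\qe+O(\qe^2)$. Thus $T^2=1-2\qe+O(\qe^2)$ and $m=2\qe+O(\qe^2)$. It follows that $\beta^2(1-m)=1+O(\qe^2)$, and the expansion of $\A$ follows from \eqref{ASK}.
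\end{proof}

If the factor $S_3=1-3(1-T)+\cdots$ in $w$ is replaced by $1$, formula \eqref{Ak} becomes $\frac16+\frac12(1-T)+\cdots$. This is the value obtained in \cite{BFM} from the truncated free energy. In the SK model the factor $S_3$ cancels the linear term exactly.

\section{Annealed versus Quenched Results}

We now turn to the disorder average $P_N$, in zero field. Jensen's inequality shows that its rate is at most $I$. In the other direction, Gaussian concentration and Theorem \ref{T1} give only a rate of order $\delta^6$, which would leave room for rare samples to change the exponent. The next theorem excludes this.

\begin{theorem}\label{T2}
Assume $h=0$, {\rm(C1)} and {\rm(C2)}. For small $\delta>0$ and $q_N\to\qe+\delta$, every limit point of $-N^{-1}\log P_N(q_N)$ lies between
\[
\frac{1-m}{3-m}\,\A\,\delta^3-C\delta^4\qquad\text{and}\qquad\A\,\delta^3+C\delta^4 .
\]
In particular this holds for the zero field SK model at every $0<T<T_c$.
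\end{theorem}

The main step is an exact inequality at finite $N$. Let $\pi_J$ be $G^{\otimes2}$ conditioned on $R=q_N$, and let $\rho_J$ be either of its two equal marginals. With $\Ent$ the Shannon entropy, the mutual information of the two replicas is
\[
\MI(J)=2\Ent(\rho_J)-\Ent(\pi_J).
\]

\begin{lemma}\label{info}
For $h=0$ and all $\xi$, $N$ and $q_N$, we have $\log P_N(q_N)\le-\E\MI(J)$.
\end{lemma}

\begin{proof}
We differentiate the Pr\'ekopa--Leindler inequality in its weight, a device used in \cite{BL,CK}. Fix one pair $(\sigma^0,\tau^0)$ with overlap $q_N$. Let $n$ be the number of such pairs and $\varphi$ the density of $J$. Define
\[
e^{-U(J)}=n\,\varphi(J)\,e^{H_J(\sigma^0)+H_J(\tau^0)},\qquad V_0(J)=\log Z_2(q_N,0),\qquad V_1(J)=2\log Z .
\]
The function $U$ is convex. Permutations and sign changes of the sites preserve the law of $H$, leave $\MI$ unchanged, and act transitively on the pairs with overlap $q_N$. Hence
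\[
\int e^{-U-V_1}=P_N(q_N),\qquad \int e^{-U-V_0-s\MI}=\E\,e^{-s\MI}\quad(s\ge0).
\]
Let $J=(1-s)J_0+sJ_1$ with $0<s<1$. The Gibbs variational principle gives
\[
V_0(J_0)\ge\Ent(\pi_J)+2\sum_\sigma\rho_J(\sigma)H_{J_0}(\sigma),\qquad
V_1(J_1)\ge2\Ent(\rho_J)+2\sum_\sigma\rho_J(\sigma)H_{J_1}(\sigma).
\]
The first inequality becomes an equality when $J_0$ is replaced by $J$. Since $H$ is linear in the disorder,
\[
(1-s)(U+V_0)(J_0)+s\,(U+V_1)(J_1)\ge(U+V_0+s\MI)(J).
\]
This is the hypothesis of the Pr\'ekopa--Leindler inequality, whose conclusion is
\[
\E\,e^{-s\MI}\ge\Big(\int e^{-U-V_0}\Big)^{1-s}\Big(\int e^{-U-V_1}\Big)^s=P_N(q_N)^s .
\]
Take logarithms, divide by $s$ and let $s\downarrow0$. The limit is justified because $\MI$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bound follows from Jensen's inequality and Theorem \ref{T1}. For the lower bound we estimate $\MI$ by comparing two replicas with three. For $\lambda>0$ the matrix
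\[
Q(\sigma,\tau)=\sqrt{G(\sigma)}\;e^{\lambda\sigma\cdot\tau}\sqrt{G(\tau)}
\]
is positive semidefinite, and $\sqrt{\rho_J}$ is a unit vector. Restricting to $R=q_N$ and applying Jensen's inequality under $\pi_J$, we get
\[
(\Tr Q^3)^{1/3}\ge\sum_{\sigma,\tau}\sqrt{\rho_J(\sigma)}\,Q(\sigma,\tau)\sqrt{\rho_J(\tau)}
\ge\exp\Big(\lambda Nq_N-\frac12\MI+\frac12\log P_{N,J}(q_N)\Big).
\]
That is,
\begin{equation}\label{MI}
\MI\ge2\lambda Nq_N+\log P_{N,J}(q_N)-\frac23\log\Tr Q^3 .
\end{equation}

The trace is the $G^{\otimes3}$ average of $e^{\lambda N(R_{12}+R_{13}+R_{23})}$. In the corresponding tilted measure, any two replicas have a law of the form in Lemma \ref{dom} once we condition on the third. So for fixed $\eps>0$ and large $N$, in every sample, at least half of the trace comes from triples whose three overlaps are within $\eps$ of each other.

Sort these triples according to a finite grid of values $\qe+t$ for the common overlap. Fix a small $t_1>0$, independent of $\delta$. For $t\le0$, bound the $G^{\otimes3}$ probability by $1$. For $0<t\le t_1$, use Lemmas \ref{guerra} and \ref{cubic} with $k=3$ and $r=\qe+t$. By \eqref{far}, the range $t>t_1$ is negligible when $\lambda$ is small. Using concentration and letting $\eps\to0$, we obtain
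\[
\limsup_{N\to\infty}\frac1N\E\log\Tr Q^3\le3\lambda\qe+\max_{0\le t\le t_1}\big(3\lambda t-\A_3t^3+Ct^4\big).
\]
Choose $\lambda=\A_3\delta^2$. For $Ct_1\le\A_3/2$ the maximum is attained at $t=O(\delta)$, and the right side equals $3\lambda(\qe+\delta)-\A_3\delta^3+O(\delta^4)$. By \eqref{MI} and Theorem \ref{T1},
\[
\liminf_{N\to\infty}\frac1N\E\MI\ge\Big(\frac23\A_3-\A\Big)\delta^3-C\delta^4=\frac{1-m}{3-m}\,\A\,\delta^3-C\delta^4 .
\]
Lemma \ref{info} completes the proof.
\end{proof}

\section{Conclusions}

For even mixed models satisfying (C1) and (C2), the overlap of a typical sample has a cubic rate function just beyond $\qe$, with amplitude \eqref{Ak}. In the spin glass phase of the SK model this amplitude depends only on the temperature and on the weight of the atom at $\qe$. Formula \eqref{ASK} thus replaces both the expansion near $T_c$ and the fitted coefficients of \cite{BFM}. In zero field the disorder averaged distribution has the same exponent.

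Two questions raised in \cite{BFM} are not settled here. Theorem \ref{T2} does not decide whether the averaged amplitude equals $\A$. Also, we let $N\to\infty$ before $\delta\to0$, so the results do not reach the scaling window $\delta\sim N^{-1/3}$.

\begin{thebibliography}{99}
\small
\bibitem{Gu} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Comm. Math. Phys. 233 (2003).
\bibitem{Ta} M. Talagrand, The Parisi formula, Ann. of Math. 163 (2006).
\bibitem{Lo1} P. Lopatto, Full replica symmetry breaking in the Sherrington--Kirkpatrick model, arXiv:2607.11756, version of October 6, 2026.
\bibitem{Lo2} P. Lopatto, Parisi measure of the Sherrington--Kirkpatrick model with external field, arXiv:2610.00127.
\bibitem{AL} P. M. Aronow and P. Lopatto, Overlap structure of mixed even $p$-spin models, arXiv:2609.17442.
\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro, The replica method on and off equilibrium, J. Phys. I France 2 (1992).
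\bibitem{PRS} G. Parisi, F. Ritort and F. Slanina, Several results on the finite-size corrections in the Sherrington--Kirkpatrick spin-glass model, J. Phys. A 26 (1993).
\bibitem{BFM} A. Billoire, S. Franz and E. Marinari, On the tail of the overlap probability distribution in the Sherrington--Kirkpatrick model, arXiv:cond-mat/0206224.
\bibitem{Ch} W.-K. Chen, Variational representations for the Parisi functional and the two-dimensional Guerra--Talagrand bound, Ann. Probab. 45 (2017).
\bibitem{PaV} D. Panchenko, Free energy in the mixed $p$-spin models with vector spins, Ann. Probab. 46 (2018).
\bibitem{BJ} G. Ben Arous and A. Jagannath, Spectral gap estimates in mean field spin glasses, Comm. Math. Phys. 361 (2018).
\bibitem{Se} M. Sellke, On marginal stability in low temperature spherical spin glasses, arXiv:2409.15728.
\bibitem{DH} H. Du and B. Huang, Overlap distribution of the critical Sherrington--Kirkpatrick model, arXiv:2608.08752.
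\bibitem{Pe} Y. R. Pei, Upper deviations of the Sherrington--Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures, arXiv:2610.06480.
\bibitem{FSS} J. Fr\"ohlich, B. Simon and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Comm. Math. Phys. 50 (1976).
\bibitem{AC1} A. Auffinger and W.-K. Chen, On properties of Parisi measures, Probab. Theory Related Fields 161 (2015).
\bibitem{JT1} A. Jagannath and I. Tobasco, A dynamic programming approach to the Parisi functional, Proc. Amer. Math. Soc. 144 (2016).
\bibitem{EMS} A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses, Ann. Probab. 49 (2021).
\bibitem{AC2} A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, Comm. Math. Phys. 335 (2015).
\bibitem{JT2} A. Jagannath and I. Tobasco, Some properties of the phase diagram for mixed $p$-spin glasses, Probab. Theory Related Fields 167 (2017).
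\bibitem{Mo} J.-C. Mourrat, Un-inverting the Parisi formula, arXiv preprint (2023).
\bibitem{PaB} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, Phys. Rev. B 68 (2003).
\bibitem{BL} S. G. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, Geom. Funct. Anal. 10 (2000).
\bibitem{CK} D. Cordero-Erausquelin and B. Klartag, Moment measures, J. Funct. Anal. 268 (2015).
\end{thebibliography}

\end{document}
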